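\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{stmaryrd}

\newtheorem{defn}{Definition}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{coro}[defn]{Corollary}
\newtheorem{fact}[defn]{Fact}

\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\NEXP}{\ensuremath{\mathrm{NEXPTIME}}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dem}{\rightsquigarrow}
\newcommand{\troot}{\mathsf{root}}
\newcommand{\tpair}{\mathsf{pair}}
\newcommand{\tjoin}{\mathsf{join}}
\newcommand{\tset}{\mathsf{set}}
\newcommand{\tcell}{\mathsf{cell}}
\newcommand{\texit}{\mathsf{exit}}

\begin{document}

\mainmatter

\title{Measuring the Cost of Grounding in Dynamic Preference Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

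\begin{abstract}
Belief Change commonly identifies possible worlds with valuations over a finite vocabulary. In Dynamic Preference Logic, this identification gives the conditionally-grounded models, which are represented by grounded priority graphs. While it has no effect on conditional beliefs when plausibility is a total preorder, its computational effect for arbitrary preorders seems not to have been examined. This work studies the problem of deciding, given a vocabulary, whether some preordered model accepts a list of unnested conditionals and rejects $m$ others. The problem is known to be \NP-complete when valuations may be repeated, and $m$ copies of each valuation suffice. We show that it is \NEXP-complete for conditionally-grounded models, and that it remains so when $m-1$ copies are allowed. As a consequence, it is \NEXP-complete to decide whether finitely many positive and negative observations are compatible with the Katsuno--Mendelzon update postulates. We also show that grounded priority graphs of polynomial size suffice for all the instances having a conditionally-grounded model if, and only if, \NEXP{} has propositional formulas of polynomial size.
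\end{abstract}

\section{Introduction}
\label{sec:intro}

Conditional beliefs record what an agent would come to believe on receiving a piece of information. They are usually interpreted by ordering possible worlds by plausibility, and there are two conventions about what a possible world is. In modal and non-monotonic logic \cite{girard,KLM}, worlds are abstract points, and several of them may satisfy the same propositional letters. In the semantics of revision and update \cite{grove,KMrev,KMupd}, a world is a valuation.

Souza and Moreira~\cite{SM} carry the second convention into Girard's Dynamic Preference Logic (DPL) \cite{girard}. They call the resulting models \emph{conditionally-grounded}, and show that each of them is completely described by a syntactic object, a grounded priority graph. In support of the restriction, they appeal to a result of Andersen et al.~\cite{andersen}, by which repeated valuations have no effect on conditional beliefs in totally preordered models. They leave open how far this extends to arbitrary preorders.

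As regards expressive power, an answer can be found in the literature on non-monotonic reasoning, where these models are called \emph{injective}. Kraus et al.~\cite{KLM} observe that repeated valuations cannot always be removed, and Freund~\cite{freund} identifies the additional postulate that describes injective models over a finite language.

As regards the cost of reasoning, less is known. Lehmann and Magidor~\cite{LM} show that entailment of one conditional by a set of conditionals is co\NP-complete. Friedman and Halpern~\cite{FH} show that satisfiability of Boolean combinations of unnested conditionals is \NP-complete, for arbitrary as well as for total preorders. For arbitrary preorders, however, these results concern models in which valuations may be repeated. Other studies, such as those of Eiter and Gottlob~\cite{EG} and Sauerwald et al.~\cite{SMK}, take the ordering to be fixed by an operator or given in the input. To our knowledge, the complexity of deciding whether a suitable preorder on valuations \emph{exists} has not been determined. The evident bounds are \NP-hardness and membership in \NEXP.

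In this work, we ask what grounding costs, and how many copies of a valuation must be allowed for the cost to disappear. We consider \emph{specifications}, consisting of a finite vocabulary, a list of unnested conditionals to be accepted and a list of $m$ unnested conditionals to be rejected. Knowledge bases with both kinds of information have been studied, for rational closure, by Booth and Paris~\cite{BP}. The table shows the complexity of deciding whether a specification has a model. Its first two rows follow from the work cited above, and its last two are proved here.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Preorders & Worlds per valuation & Complexity\\
\hline
total & at most one, or unrestricted & \NP-complete\\
arbitrary & at most $m$, or unrestricted & \NP-complete\\
arbitrary & at most $m-1$ (for $m\geq 2$) & \NEXP-complete\\
arbitrary & at most one & \NEXP-complete\\
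\hline
\end{tabular}
\end{center}

Since $\NP\neq\NEXP$, the difference between the rows is unconditional, and all of it is caused by a single missing copy. The same step takes the number of worlds needed, in the worst case, from polynomial to $2^{m-O(\sqrt m)}$.

We draw two consequences for Belief Change. First, it is \NEXP-complete to decide whether positive and negative observations about the updates of a single complete belief set, over a given vocabulary, are compatible with the postulates of Katsuno and Mendelzon~\cite{KMupd}. Second, whenever a specification has a conditionally-grounded model, it has one induced by a grounded priority graph with linearly many nodes, but the formulas of such graphs can always be kept short exactly when $\NEXP\subseteq \mathrm{NC}^1/\mathrm{poly}$.

The work is organised in the following way. Section~\ref{sec:back} recalls the logic and states the problem, and Section~\ref{sec:small} bounds the size of models. In Section~\ref{sec:main}, we prove the lower bounds and locate the threshold. Section~\ref{sec:change} applies the construction to belief update and to priority graphs. Section~\ref{sec:final} discusses the scope of the results and some remaining questions.

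\section{Preference Models and Conditional Beliefs}
\label{sec:back}

Let $P$ be a finite set of propositional letters and $\mathcal L_0(P)$ the set of propositional formulas over $P$. We identify valuations with subsets of $P$. To compare the two conventions on possible worlds, we count how often a valuation is used.

\begin{defn}
A preference model over $P$ is a tuple $M=\langle W,\leq,v\rangle$, where $W$ is a finite non-empty set, $\leq$ is a reflexive and transitive relation on $W$, and $v:W\to 2^P$. We say that $M$ is $c$-fold if every valuation is the image of at most $c$ worlds.
\end{defn}

Up to the names of the worlds, the $1$-fold models are the conditionally-grounded models of \cite{SM}. We call them \emph{grounded}, for short. We write $u<w$ when $u\leq w$ and $w\not\leq u$, and $\sem{\alpha}$ for the set of worlds satisfying $\alpha$. The set $\Min_\leq X$ consists of the elements of $X$ with no element of $X$ strictly below them. By finiteness, each element of $X$ is either minimal in $X$ or strictly above a minimal one.

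The language $\mathcal L_\leq(P)$ of Preference Logic adds to $\mathcal L_0(P)$ the modalities $A$, $[\leq]$ and $[<]$. At a world $w$, they quantify over all worlds, over the worlds $u\leq w$ and over the worlds $u<w$, respectively. A dynamic operator $\star$ maps a model $M$ and a propositional formula $\alpha$ to a model $\star(M,\alpha)$ differing from $M$ only in its preorder. DPL adds formulas $[\star\alpha]\xi$, which are evaluated by evaluating $\xi$ in $\star(M,\alpha)$. Our lower bounds need only a small part of the static language.

\begin{defn}
For $\alpha,\beta\in\mathcal L_0(P)$, the conditional $B(\beta\mid\alpha)$ is the formula $A((\alpha\wedge[<]\neg\alpha)\rightarrow\beta)$. It holds in a model iff $\Min_\leq\sem\alpha\subseteq\sem\beta$. We call $\alpha$ its antecedent.
\end{defn}

If $\alpha$ is true in some world, and revising by $\alpha$ makes exactly the minimal $\alpha$-worlds minimal, then $B(\beta\mid\alpha)$ says that the agent would believe $\beta$ after this revision. A finite record of what she would and would not come to believe is thus an object of the following kind.

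\begin{defn}
A specification $\mathcal S$ consists of a finite set of letters $P$, a list of $n\geq 0$ accepted conditionals $B(\beta_i\mid\alpha_i)$ and a list of $m\geq1$ rejected conditionals $B(\delta_j\mid\gamma_j)$, all over $P$. A model of $\mathcal S$ is a preference model over $P$ in which all the accepted conditionals hold and none of the rejected ones does.
\end{defn}

Notice that $P$ is part of the specification and counts towards its size. Hardness will always refer to polynomial-time many-one reductions.

The following example, a version of the observation in \cite{KLM}, shows why copies matter. Let $t,t_1,t_2$ be distinct valuations, each identified with a formula defining it. Accept $B(\neg t\mid t\vee t_1\vee t_2)$, and reject $B(\neg t\mid t\vee t_1)$ and $B(\neg t\mid t\vee t_2)$. The disjoint union of two chains $t_1<t$ and $t_2<t$ is a model. In a grounded model, the two rejections force the only $t$-world to have neither $t_1$ nor $t_2$ strictly below it, so the accepted conditional fails. The two rejections have been made to share a world, and that world inherits the restrictions of both. Our lower bound iterates this effect.

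\section{Labels and Small Models}
\label{sec:small}

We begin by recording which rejections constrain which worlds.

\begin{defn}\label{def:label}
Let $M$ be a model of $\mathcal S$. For each $j\in\{1,\dots,m\}$, choose a witness $w_j\in\Min_\leq\sem{\gamma_j}$ falsifying $\delta_j$. The label of a world $u$ is
$$L(u)=\{j \mid u=w_j \mbox{ or } u<w_j\}.$$
\end{defn}

By transitivity, labels grow downwards:
\begin{equation}\label{eq:mono}
u<w \quad\mbox{implies}\quad L(u)\supseteq L(w).
\end{equation}
Let $r:W\to\{0,\dots,|W|-1\}$ be a bijection such that $u<w$ implies $r(u)<r(w)$. The labels and this numbering are all that matters in a model.

\begin{prop}\label{prop:normal}
Put $u\sqsubseteq w$ iff $L(u)\supseteq L(w)$ and $r(u)\leq r(w)$. Then $\langle W,\sqsubseteq,v\rangle$ is a model of $\mathcal S$, and each $w_j$ is still a witness.
\end{prop}
\begin{proof}
The relation $\sqsubseteq$ is a partial order, and its strict part contains $<$ by~(\ref{eq:mono}). Hence $\Min_\sqsubseteq X\subseteq\Min_\leq X$ for every $X$, and the accepted conditionals still hold. If $u\sqsubseteq w_j$ and $u\neq w_j$, then $j\in L(u)$, so $u<w_j$ and $u$ falsifies $\gamma_j$. Thus $w_j\in\Min_\sqsubseteq\sem{\gamma_j}$. \qed
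\end{proof}

We obtain two bounds on the number of worlds. The second is essentially the small model property of \cite{LM,FH}. We include its proof in order to count the copies it uses.

\begin{prop}\label{prop:small}
Let $\mathcal S$ have $n$ accepted and $m$ rejected conditionals.
\begin{enumerate}
\item If $\mathcal S$ has a $c$-fold model, it has one with at most $m+n2^m$ worlds.
\item If $\mathcal S$ has any model, it has an $m$-fold model with at most $m(n+1)$ worlds.
\end{enumerate}
\end{prop}
\begin{proof}
Take a model, with $L$, $r$ and $\sqsubseteq$ as above. For $J\subseteq\{1,\dots,m\}$ and $1\leq i\leq n$, let $u_{J,i}$ be the $r$-least $\alpha_i$-world whose label includes $J$, when there is one. It is $\sqsubseteq$-minimal in $\sem{\alpha_i}$, so it satisfies $\beta_i$.

For item 1, restrict $\langle W,\sqsubseteq,v\rangle$ to the witnesses and the worlds $u_{J,i}$. The witnesses remain witnesses. If $u$ is a minimal $\alpha_i$-world of the restriction, then $u_{L(u),i}\sqsubseteq u$. Hence $u=u_{L(u),i}$, and $u$ satisfies $\beta_i$.

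For item 2, let $C_j$ consist of $w_j$ and the worlds $u_{\{j\},i}$, linearly ordered by $r$. Every world of $C_j$ has $j$ in its label. So the first $\alpha_i$-world of $C_j$, if any, is $u_{\{j\},i}$, and $w_j$ is the only $\gamma_j$-world of $C_j$. Both properties persist if we keep only the first world of $C_j$ with each valuation. The disjoint union of the $m$ resulting chains is the required model. \qed
\end{proof}

\section{Grounding and the Complexity of Conditional Belief}
\label{sec:main}

In this section, we show that the exponential bound of Proposition~\ref{prop:small} cannot be avoided once fewer than $m$ copies are available, and that the worlds it produces can be used to encode a \NEXP-complete problem.

\subsection{Encoding demands as conditionals}

An accepted conditional can require that below every world of one kind there be a world of another kind. A rejected conditional can forbid certain worlds to carry its index in their labels. It is convenient to reason about these two mechanisms without mentioning the order.

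\begin{defn}
A demand system $\mathcal D$ over a finite non-empty set $I$ of indices consists of:
\begin{itemize}
\item a finite set $T$ of types, containing distinct types $\troot(i)$ for $i\in I$, with a depth function $d:T\to\mathbb N$;
\item for each type $t$, a family of subsets of $I$ of size one or two, called the conflicts of $t$;
\item a list of demands $X\dem Y$, where $X,Y\subseteq T$ and $d(t)<d(t')$ for all $t\in X$ and $t'\in Y$.
\end{itemize}
\end{defn}

\begin{defn}
A $c$-fold solution of $\mathcal D$ is a finite set of tokens, each having a type in $T$ and a label included in $I$, such that:
\begin{itemize}
\item[] (S1) each type has at most $c$ tokens;
\item[] (S2) for each $i\in I$, some token of type $\troot(i)$ has $i$ in its label;
\item[] (S3) no label of a token includes a conflict of the type of that token;
\item[] (S4) for each demand $X\dem Y$ and each token $u$ with type in $X$, some token with type in $Y$ has a label including that of $u$.
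\end{itemize}
A token as in (S4) is said to serve $u$.
\end{defn}

To turn $\mathcal D$ into a specification, identify the types with distinct valuations over some set $P$. Take further distinct valuations $z_i\notin T$, for $i\in I$, which we call \emph{sinks}. For $i\neq j$ in $I$, let
\begin{align*}
F_i&=\{z_i\}\cup\{t\in T\mid \{i\}\mbox{ is a conflict of }t\},\\
C_{ij}&=\{t\in T\mid \{i,j\}\mbox{ is a conflict of }t\}.
\end{align*}
We let valuations, and sets of valuations, stand for formulas defining exactly them. The specification $\mathcal S(\mathcal D)$
\begin{itemize}
\item accepts $B(Y\mid X\vee Y)$ for each demand $X\dem Y$;
\item accepts $B(z_i\vee z_j\mid C_{ij}\vee z_i\vee z_j)$ for all $i\neq j$;
\item rejects $B(F_i\mid \troot(i)\vee F_i)$ for each $i\in I$.
\end{itemize}
It has exactly $|I|$ rejected conditionals, which we index by $I$.

\begin{prop}\label{prop:trans}
Let $\mathcal D$ be a demand system and $c\geq1$.
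\begin{enumerate}
\item In a $c$-fold model of $\mathcal S(\mathcal D)$, for any choice of witnesses, the worlds with valuation in $T$, with their labels, form a $c$-fold solution of $\mathcal D$.
\item The tokens of a $c$-fold solution of $\mathcal D$, together with one world for each sink, can be partially ordered so as to form a $c$-fold model of $\mathcal S(\mathcal D)$.
\end{enumerate}
\end{prop}
\begin{proof}
For disjoint $X$ and $Y$, the conditional $B(Y\mid X\vee Y)$ holds iff every $X$-world has a $Y$-world strictly below it. All the accepted conditionals have this form, since the two sides of a demand are disjoint by the condition on depths.

For item 1, (S1) is immediate. The witness $w_i$ is minimal in $\sem{\troot(i)\vee F_i}$ and falsifies $F_i$. So its valuation is $\troot(i)$, which gives (S2), and no world with $i$ in its label satisfies $F_i$. This gives (S3) for conflicts of size one. Suppose that $u$ satisfies $C_{ij}$ and $\{i,j\}\subseteq L(u)$. Some $u'<u$ has valuation $z_i$ or $z_j$, and $\{i,j\}\subseteq L(u')$ by~(\ref{eq:mono}). This is impossible, as $z_i\in F_i$ and $z_j\in F_j$. Hence (S3) holds. Finally, (S4) follows from the accepted conditional for the demand and from~(\ref{eq:mono}).

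For item 2, give the sink $z_i$ the label $I\setminus\{i\}$ and a depth greater than that of every type. Give each token the depth of its type. Put $u'<u$ iff $u'$ is strictly deeper than $u$ and the label of $u'$ includes that of $u$. This is a strict partial order, and we take its reflexive closure. The conditionals for the demands hold by (S4). By (S3), the label of a $C_{ij}$-world omits $i$ or $j$, so $z_i$ or $z_j$ lies strictly below it. Thus all the accepted conditionals hold.

Now let $w$ be a token of type $\troot(i)$ with $i$ in its label. This token and all the worlds below it have $i$ in their labels, so none of them satisfies $F_i$. The worlds strictly below $w$ are deeper, so they do not satisfy $\troot(i)$ either. Hence $w$ is a witness for the rejected conditional of index $i$. \qed
\end{proof}

\subsection{Forcing labels to merge}
\label{sub:merge}

A dependency quantified Boolean formula (DQBF) is an expression
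$$\Psi=\forall\bar x\;\exists y_1(D_1)\cdots\exists y_k(D_k)\;\theta,$$
where each $D_h$ is a set of variables from $\bar x$ and $\theta$ is a propositional formula in $\bar x,y_1,\dots,y_k$. We assume that there is at least one variable of each kind. We regard an assignment as the set of literals it makes true, and write $Q|D$ for the restriction of an assignment $Q$ to $D$. The formula $\Psi$ is true if it has \emph{Skolem functions}. These are maps $f_h$ from assignments on $D_h$ to truth values such that every assignment $Q$ on $\bar x$, extended by the values $y_h=f_h(Q|D_h)$, satisfies $\theta$.

\begin{fact}\label{fact:dqbf}\cite{PRA}
Deciding the truth of a DQBF is \NEXP-complete.
\end{fact}

Let $\Lambda$ be the set of all literals on the variables of $\Psi$, let $\ell=|\Lambda|$, and write $\overline b$ for the complement of a literal $b$. Fix integers $m$ and $c$ with
\begin{equation}\label{eq:par}
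1\leq c<m\qquad\mbox{and}\qquad m\geq \ell+2\lceil\sqrt c\,\rceil .
\end{equation}
Let $I$ be a set of $m$ indices which includes $\Lambda$ and two sets $R_1,R_2$ of size $\lceil\sqrt c\,\rceil$, these three being pairwise disjoint. Choose a set $E$ of exactly $c$ pairs $\{a_1,a_2\}$ with $a_1\in R_1$ and $a_2\in R_2$. We call them \emph{tags}. For each tag $e$, choose a set $N_e$ with $e\subseteq N_e\subseteq I$ and $|N_e|=c+1$. This choice is where we need $c<m$.

The \emph{tag conflicts} are the two-element subsets of $R_1$ and the two-element subsets of $R_2$. The union of two distinct tags always includes a tag conflict.

The idea is as follows. Since $c+1$ indices do not fit separately into $c$ tokens, we can force any chosen pair of indices into one label. In this way we create the $c$ mutually incompatible tags. The tags then occupy all the copies of the later types, so that each tag sees exactly one copy, as in a grounded model. Within each tag, we build every non-empty set of literals as a label. Finally, each assignment falsifying $\theta$ must point to an entry in the table of a Skolem function with which it disagrees.

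The types of the demand system $\mathcal D(\Psi,m,c)$ are listed below. Here $i\in I$, $e\in E$, $b\in\Lambda$, $\emptyset\neq Q\subseteq\Lambda$, $1\leq h\leq k$, $\sigma$ is an assignment on $D_h$, and $J\subseteq I$ has one or two elements. The set $Q$ need not be consistent.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Type & Depth & Conflicts\\
\hline
$\troot(i)$ & $0$ & none\\
$\tpair(e)$ & $1$ & all two-element subsets of $N_e$ other than $e$\\
$\tjoin(e,b)$ & $2$ & tag conflicts; $\{a,b\}$ for $a\in(R_1\cup R_2)\setminus e$\\
$\tset(Q)$ & $2+|Q|$ & tag conflicts; $\{b\}$ for $b\in\Lambda\setminus Q$\\
$\tcell(h,\sigma)$ & $\ell+3$ & tag conflicts; $\{\overline b\}$ for $b\in\sigma$; $\{y_h,\neg y_h\}$\\
$\texit(J)$ & $\ell+3$ & $\{i\}$ for $i\in I\setminus J$\\
\hline
\end{tabular}
\end{center}

For $s=1,2$, let $\mathit{Exit}_s$ be the set of types $\texit(J)$ with $|J|=s$. A token of such a type cannot serve a token whose label has more than $s$ elements. These types will serve the tokens whose only role is to occupy copies. The demands are the following, where we omit braces around a single type.
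\begin{itemize}
\item[] (D1) $\troot(i)\dem\tpair(e)$, for $e\in E$ and $i\in N_e$.
\item[] (D2) $\tpair(e')\dem\{\tjoin(e,b)\}\cup\mathit{Exit}_1$, for $e,e'\in E$ and $b\in\Lambda$.
\item[] (D3) $\troot(b)\dem\tjoin(e,b)$, for $e\in E$ and $b\in\Lambda$.
\item[] (D4) $\tjoin(e,b)\dem\{\tset(\{b\})\}\cup\mathit{Exit}_2$, for $e\in E$ and $b\in\Lambda$.
\item[] (D5) For $b\in\Lambda$ and $1\leq s<\ell$,
$$\{\tset(Q) : |Q|=s,\ b\notin Q\}\dem\{\tset(Q) : |Q|=s+1,\ b\in Q\}.$$
\item[] (D6) For $1\leq h\leq k$,
$$\{\tset(Q) : Q\mbox{ an assignment on }\bar x\}\dem\{\tcell(h,\sigma) : \sigma\mbox{ an assignment on }D_h\}.$$
\item[] (D7) The single demand $X\dem Y$, where $Y$ is the set of all $\tcell$ types, and $X$ is the set of types $\tset(Q)$ such that $Q$ is an assignment on all the variables of $\Psi$ which falsifies $\theta$.
\end{itemize}

\begin{prop}\label{prop:complete}
If $\Psi$ is true, then $\mathcal D(\Psi,m,c)$ has a $c$-fold solution in which every type has a token.
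\end{prop}
\begin{proof}
Let $f_1,\dots,f_k$ be Skolem functions. Obtain $\Lambda_{h,\sigma}$ from $\Lambda$ by removing the complements of the literals in $\sigma$, and also the literal on $y_h$ that is true when $y_h=f_h(\sigma)$. Create one token for each of the following labels.

\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Type & Labels\\
\hline
$\troot(i)$ & $\{i\}$\\
$\tpair(e)$ & $e$, and $\{i\}$ for each $i\in N_e\setminus e$\\
$\tjoin(e,b)$ & $e\cup\{b\}$, and $e'$ for each $e'\in E\setminus\{e\}$\\
$\tset(Q)$ & $e\cup Q$ for each $e\in E$\\
$\tcell(h,\sigma)$ & $e\cup\Lambda_{h,\sigma}$ for each $e\in E$\\
$\texit(J)$ & $J$\\
\hline
\end{tabular}
\end{center}

Each $\troot$ or $\texit$ type has one token, and each other type has exactly $c$. So (S1) and (S2) hold, and (S3) follows by comparing the two tables.

We check (S4). For (D1), the labels of type $\tpair(e)$ cover $N_e$. For (D2), the label $e'$ is included in a label of type $\tjoin(e,b)$, and a label $\{i\}$ is served at $\texit(\{i\})$. For (D3), the label $e\cup\{b\}$ includes $\{b\}$. For (D4), the label $e\cup\{b\}$ is served at $\tset(\{b\})$, and a label $e'$ at $\texit(e')$. The label $e\cup Q$ is served at $\tset(Q\cup\{b\})$ for (D5), and at $\tcell(h,Q|D_h)$ for (D6).

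For (D7), let $Q$ falsify $\theta$. As the $f_h$ are Skolem functions, there is an $h$ such that $Q$ gives $y_h$ a value different from $f_h(\sigma)$, where $\sigma=Q|D_h$. Then $Q\subseteq\Lambda_{h,\sigma}$, so the label $e\cup Q$ is served at $\tcell(h,\sigma)$. \qed
\end{proof}

For the converse, we must show that there is no more economical way of using the copies.

\begin{prop}\label{prop:sound}
In every $c$-fold solution of $\mathcal D(\Psi,m,c)$, for each tag $e$, each $\tset$ type and each $\tcell$ type has exactly one token whose label includes $e$. Moreover, for any fixed tag $e$, the rule
\begin{equation}\label{eq:skolem}
f_h(\sigma)\mbox{ is false}\quad\mbox{iff}\quad y_h\mbox{ is in the label of this token of }\tcell(h,\sigma)
\end{equation}
defines Skolem functions for $\Psi$.
\end{prop}
\begin{proof}
Call a $\tjoin$, $\tset$ or $\tcell$ type \emph{full} if every tag is included in the label of one of its tokens. By the tag conflicts, no label of such a type includes two tags. There are $c$ tags and at most $c$ tokens. Therefore a full type has, for each tag $e$, exactly one token whose label includes $e$, and it has no other tokens. We call this token its \emph{$e$-token}.

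\smallskip
\noindent\emph{Step 1: some token of type $\tpair(e)$ has a label including $e$.}
By (S2) and (D1), each of the $c+1$ indices of $N_e$ occurs in the label of a token of this type. Two of them occur in the same label. By the conflicts of $\tpair(e)$, these two form $e$.

\smallskip
\noindent\emph{Step 2: $\tjoin(e,b)$ is full, and the label of its $e$-token contains $b$.}
For each tag $e'$, apply (D2) to the token of type $\tpair(e')$ given by Step 1. Its label has at least two elements, so it cannot be served in $\mathit{Exit}_1$. Hence $\tjoin(e,b)$ is full. By (S2) and (D3), one of its tokens has $b$ in its label. This is the $e'$-token for some $e'$. If $e'\neq e$, then $e'$ contains some $a\notin e$, and the label includes the conflict $\{a,b\}$. So $e'=e$.

\smallskip
\noindent\emph{Step 3: $\tset(Q)$ is full, and for each $e$ the label of its $e$-token includes $Q$.}
We use induction on $|Q|$. If $Q=\{b\}$, apply (D4) to the $e$-token of $\tjoin(e,b)$. Its label includes the three-element set $e\cup\{b\}$, so it must be served at $\tset(\{b\})$. As this holds for every $e$, the claim follows.

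Let $|Q|\geq2$, $b\in Q$ and $e\in E$. Apply (D5), for $b$ and $s=|Q|-1$, to the $e$-token of $\tset(Q\setminus\{b\})$. It is served by a token of some type $\tset(Q')$, with $b\in Q'$ and $|Q'|=|Q|$, whose label includes $e\cup(Q\setminus\{b\})$. The conflicts of $\tset(Q')$ give $Q\setminus\{b\}\subseteq Q'$, so $Q'=Q$. Since $e$ was arbitrary, $\tset(Q)$ is full. Its $e$-token is unique, so the label of that token includes $Q\setminus\{b\}$ for \emph{every} $b\in Q$. As $|Q|\geq 2$, the label includes $Q$.

\smallskip
\noindent\emph{Step 4: $\tcell(h,\sigma)$ is full.}
Extend $\sigma$ to an assignment $Q$ on $\bar x$, and let $e\in E$. By Step 3 and (D6), a token of some type $\tcell(h,\sigma')$ has a label including $e\cup Q$. By the conflicts of that type, $Q$ contradicts no literal of $\sigma'$. Hence $\sigma'=Q|D_h=\sigma$.

\smallskip
\noindent\emph{Step 5: rule (\ref{eq:skolem}) defines Skolem functions.}
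The label of the $e$-token of $\tcell(h,\sigma)$ contains at most one of $y_h$ and $\neg y_h$. By (\ref{eq:skolem}), any literal on $y_h$ in this label is false when $y_h=f_h(\sigma)$.

Suppose that some assignment $Q$ on all the variables falsifies $\theta$ and gives each $y_h$ the value $f_h(Q|D_h)$. By Step 3 and (D7), a token of some type $\tcell(h,\sigma)$ has a label including $e\cup Q$. It is the $e$-token of this type, and $\sigma=Q|D_h$ as in Step 4. Its label contains the literal of $Q$ on $y_h$, which is true when $y_h=f_h(\sigma)$. This is a contradiction. \qed
\end{proof}

Although the system has exponentially many types, its specification is short.

\begin{prop}\label{prop:code}
The types and sinks can be coded by non-empty valuations so that the specification $\mathcal S(\Psi,m,c)=\mathcal S(\mathcal D(\Psi,m,c))$ is computable in time polynomial in $m$ and the size of $\Psi$. It has exactly $m$ rejected conditionals, and it has a $c$-fold model iff $\Psi$ is true.
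\end{prop}
\begin{proof}
Give a private \emph{sort letter} to each sink and to each $\troot$, $\tpair$, $\tjoin$ and $\texit$ type. Use one more sort letter for all the $\tset$ types and, for each $h$, one for all the types $\tcell(h,\sigma)$. Let $P$ consist of these $O(m^2)$ letters and a letter $p_b$ for each $b\in\Lambda$. The code of a type or sink makes true its sort letter. The codes of $\tset(Q)$ and $\tcell(h,\sigma)$ also make true the letters $p_b$ with $b\in Q$ and $b\in\sigma$, respectively. All other letters are false.

There are $O(m^3)$ demands. Each side of a demand, and each set $F_i$ and $C_{ij}$, is defined by a disjunction over sorts. Each disjunct fixes all the sort letters and imposes on the letters $p_b$ a conjunction of conditions of the following kinds:
\begin{itemize}
\item a given letter is true, or is false;
\item exactly one of $p_b$ and $p_{\overline b}$ is true;
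\item $\theta$ is false when each variable $x$ is replaced by $p_x$;
\item exactly $s$ of the letters $p_b$ are true.
\end{itemize}
Conditions of the last kind have formulas constructible in polynomial time, obtained by unfolding the usual logarithmic-depth circuits for counting \cite{wegener}. So the whole specification is computable in polynomial time. The equivalence follows from Propositions~\ref{prop:trans}, \ref{prop:complete} and~\ref{prop:sound}. \qed
\end{proof}

\subsection{Locating the threshold}

We can now state the main result.

\begin{theo}\label{teo:main}
Let $c$ be a function on the positive integers, with positive integer values, such that $c(m)$ is computable in time polynomial in $m$. Consider the problem of deciding whether a given specification, with $m$ rejected conditionals, has a $c(m)$-fold model.
\begin{enumerate}
\item If $c(m)\geq m$ for all sufficiently large $m$, the problem is \NP-complete.
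\item If $c(m)<m$ for all sufficiently large $m$, the problem is \NEXP-complete.
\end{enumerate}
In particular, deciding whether a specification has a conditionally-grounded model is \NEXP-complete.
\end{theo}
\begin{proof}
An explicitly given model can be checked against a specification in polynomial time. By item 1 of Proposition~\ref{prop:small}, the problem is thus always in \NEXP.

In case 1, it suffices to guess a model of polynomial size. This follows from item 2 of that proposition when $c(m)\geq m$, and from item 1 for the finitely many other values of $m$. For hardness, a formula $\alpha$ is satisfiable iff the specification that only rejects $B(\bot\mid\alpha)$ has a model, and then it has a one-world model.

In case 2, suppose that $c(m)<m$ for all $m\geq m_0$. Given a DQBF $\Psi$ with $\ell$ literals, take $m=\max\{m_0,36,2\ell\}$. Then
$$2\lceil\sqrt{c(m)}\,\rceil\leq 2\sqrt m+2\leq m/2\qquad\mbox{and}\qquad \ell\leq m/2,$$
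so (\ref{eq:par}) holds. By Proposition~\ref{prop:code}, the map $\Psi\mapsto\mathcal S(\Psi,m,c(m))$ is a polynomial-time reduction, and Fact~\ref{fact:dqbf} gives hardness. \qed
\end{proof}

The same construction shows that the exponent in item 1 of Proposition~\ref{prop:small} is asymptotically exact for every $c<m$.

\begin{coro}
For all $m\geq36$ and $1\leq c<m$, there is a specification with $m$ rejected conditionals, of size polynomial in $m$, which has a $c$-fold model, but none with fewer than $2^{\,m-2\lceil\sqrt c\,\rceil-1}$ worlds.
\end{coro}
\begin{proof}
Let $\Psi$ have $\lfloor m/2\rfloor-\lceil\sqrt c\,\rceil$ variables and $\theta=\top$. Then (\ref{eq:par}) holds, $\ell\geq m-2\lceil\sqrt c\,\rceil-1$, and $\mathcal S(\Psi,m,c)$ has a $c$-fold model. By Propositions~\ref{prop:trans} and~\ref{prop:sound}, every such model has a world of each of the $2^\ell-1$ $\tset$ types, as well as worlds of the $\troot$ types. \qed
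\end{proof}

The threshold can also be read without leaving the class of grounded models, as a dependence on letters that the conditionals never mention.

\begin{coro}\label{cor:letters}
Given a specification with $m\geq2$ rejected conditionals, it is \NP-complete to decide whether it has a grounded model after $\lceil\log_2m\rceil$ fresh letters are added to its vocabulary. With one fresh letter fewer, the problem is \NEXP-complete.
\end{coro}
\begin{proof}
Forgetting $s$ fresh letters turns a grounded model into a $2^s$-fold model. Conversely, these letters can be used to number the copies in a $2^s$-fold model. Since $2^{\lceil\log_2m\rceil-1}<m\leq2^{\lceil\log_2m\rceil}$, Theorem~\ref{teo:main} applies. For \NP-hardness with $m\geq 2$, reject $B(\bot\mid\top)$ together with $B(\bot\mid\alpha)$. \qed
\end{proof}

Over grounded models, then, conjunctions of conditionals and negated conditionals are already as hard as the whole logic.

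\begin{coro}
Let $\star$ be a dynamic operator computable in time polynomial in the size of the model and of the formula, such as Natural Revision. Given $P$ and a formula over $P$ of DPL with the operator $\star$, it is \NEXP-complete to decide whether the formula is satisfiable in a grounded model over $P$.
\end{coro}
\begin{proof}
A specification can be written as a conjunction in $\mathcal L_\leq(P)$, so hardness follows from Theorem~\ref{teo:main}. For membership, guess a grounded model, which has at most $2^{|P|}$ worlds. Each occurrence of a subformula has to be evaluated in just one model, determined by the dynamic modalities above it. So the evaluation takes exponential time. \qed
\end{proof}

\section{Belief Update and Priority Graphs}
\label{sec:change}

We now apply the construction, with $c=1$, to two settings in which worlds are valuations by definition. For a DQBF $\Psi$ with $\ell$ literals, we write $\mathcal S_\Psi$ for $\mathcal S(\Psi,\ell+2,1)$.

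\subsection{Testing the update postulates}

Katsuno and Mendelzon describe update over a finite vocabulary $P$ by eight postulates, (U1)--(U8). We need only their representation theorem, in which $\sem{\cdot}_0$ denotes the set of satisfying valuations.

\begin{fact}\label{fact:km}\cite{KMupd}
An operator $\diamond$ on $\mathcal L_0(P)$ satisfies (U1)--(U8) iff each valuation $w$ can be assigned a preorder $\leq_w$ on $2^P$, with $w<_wu$ for all $u\neq w$, such that for all $\kappa$ and $\alpha$
$$\sem{\kappa\diamond\alpha}_0=\bigcup_{w\in\sem{\kappa}_0}\Min_{\leq_w}\sem{\alpha}_0 .$$
\end{fact}

Suppose that we know an agent's initial beliefs, and we know something about how she would respond to each of several inputs. It is natural to ask whether she could be obeying the postulates.

\begin{theo}\label{teo:km}
The following problem is \NEXP-complete. The input is a finite set $P$, a conjunction of literals $\kappa$ defining a single valuation over $P$, and a finite list of observations, each of the form $\kappa\diamond\alpha\vDash\beta$ or $\kappa\diamond\alpha\nvDash\beta$. The question is whether some operator $\diamond$ on $\mathcal L_0(P)$ satisfying (U1)--(U8) makes all the observations true.
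\end{theo}
\begin{proof}
Let $w_0$ be the valuation defined by $\kappa$, and read the observations as accepting or rejecting conditionals $B(\beta\mid\alpha)$. By Fact~\ref{fact:km}, the answer is positive iff they all hold for some preorder on the whole of $2^P$ in which $w_0$ is strictly below every other valuation. Indeed, the preorders $\leq_w$ with $w\neq w_0$ play no role and may be chosen freely. Guessing the preorder gives membership.

For hardness, take the observations corresponding to $\mathcal S_\Psi$, and let $\kappa$ define the empty valuation. If the answer is positive, then $\mathcal S_\Psi$ has a grounded model, so $\Psi$ is true.

Conversely, let $\Psi$ be true. By Propositions~\ref{prop:complete} and~\ref{prop:trans}, $\mathcal S_\Psi$ has a grounded model whose worlds are exactly the types and the sinks. The remaining valuations, which include the empty one, satisfy no antecedent of $\mathcal S_\Psi$. Add them as isolated worlds, and then place the empty valuation strictly below all the others. This does not change the minimal worlds of any antecedent, so the answer is positive. \qed
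\end{proof}

For comparison, the same problem for AGM revision lies in $\Sigma_2^p$, since revision is represented by \emph{total} preorders on $2^P$ \cite{KMrev}. One guesses a witness for each negative observation, a minimal valuation for each satisfiable antecedent of a positive one, and a total preorder on these valuations and $w_0$, with $w_0$ strictly least. One then checks the observations in this small model, and checks that every antecedent not satisfied in it is unsatisfiable. All other valuations can be placed in one last level.

\subsection{Bounding the size of grounded priority graphs}

Priority graphs \cite{ARS,liu} can describe exponentially large models with few symbols. So the need for many worlds does not, by itself, exclude that every specification with a grounded model has a short belief base.

\begin{defn}\label{def:graph}\cite{SM}
A grounded P-graph is a tuple $G=\langle\varphi,\Phi,\prec\rangle$, where $\varphi\in\mathcal L_0(P)$ is consistent, $\Phi\subseteq\mathcal L_0(P)$ is a finite set of nodes, and $\prec$ is a strict partial order on $\Phi$. It induces the grounded model on $\sem\varphi_0$ in which $u\leq w$ iff, for every $\xi\in\Phi$,
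$$(w\vDash\xi\Rightarrow u\vDash\xi)\quad\mbox{or}\quad\exists\psi\prec\xi:\ u\vDash\psi\mbox{ and }w\nvDash\psi .$$
\end{defn}

We say that $G$ \emph{realises} $\mathcal S$ if it induces a model of $\mathcal S$. The size of $G$ is the total length of its description, including its formulas. The number of nodes turns out to be no obstacle.

\begin{prop}\label{prop:nodes}
If a specification over $P$ with $m$ rejected conditionals has a grounded model, then it is realised by a grounded P-graph consisting of $m$ isolated nodes and a chain of $|P|$ nodes.
\end{prop}
\begin{proof}
Take a grounded model, with $L$ and $r$ as in Section~\ref{sec:small}, and let $\varphi$ define its set of worlds. Let the $j$-th isolated node define the worlds $u$ with $j\in L(u)$. Write $r(u)$ with $|P|$ binary digits, and let the $i$-th node of the chain define the worlds whose $i$-th most significant digit is $0$. Equivalent nodes are kept syntactically distinct by conjoining copies of $\top$.

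In Definition~\ref{def:graph}, the conditions for the isolated nodes say that $L(u)\supseteq L(w)$, and those for the chain say that $r(u)\leq r(w)$. So the induced order is $\sqsubseteq$, and Proposition~\ref{prop:normal} applies. \qed
\end{proof}

Whether the formulas can be kept short is equivalent to an open problem of circuit complexity. Recall that $\mathrm{NC}^1/\mathrm{poly}$ and $\mathrm{P}/\mathrm{poly}$ are the classes of languages decided by families of propositional formulas and of Boolean circuits, respectively, of polynomial size. We use the easy witness lemma of Impagliazzo et al.~\cite{IKW}, in the form for arbitrary verifiers given by Williams~\cite{williams}.

\begin{fact}\label{fact:ikw}\cite{IKW,williams}
Assume that $\NEXP\subseteq\mathrm{P}/\mathrm{poly}$. Let $g$ be a polynomial, and let $V(x,z)$ be a polynomial-time predicate on strings with $|z|=2^{g(|x|)}$. Then, whenever $V(x,z)$ holds for some $z$, it holds for some $z$ which is the truth table of a circuit of size bounded by a fixed polynomial in $|x|$.
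\end{fact}

\begin{theo}\label{teo:graphs}
The following statements are equivalent:
\begin{enumerate}
\item there is a polynomial $q$ such that every specification of size $N$ having a grounded model is realised by a grounded P-graph of size at most $q(N)$;
\item $\NEXP\subseteq\mathrm{NC}^1/\mathrm{poly}$.
\end{enumerate}
\end{theo}
\begin{proof}
Assume statement 1. We first show that every true DQBF $\Psi$ has Skolem functions given by formulas of size polynomial in that of $\Psi$. Let $G$ be a grounded P-graph of polynomial size realising $\mathcal S_\Psi$, and choose witnesses $w_i$ in the induced model. By Propositions~\ref{prop:trans} and~\ref{prop:sound}, each valuation $\tcell(h,\sigma)$ is a world of this model. It is not a witness, since witnesses are of $\troot$ type. So, by rule (\ref{eq:skolem}) and Definition~\ref{def:label}, we obtain Skolem functions by putting
$$f_h(\sigma)\mbox{ is false}\quad\mbox{iff}\quad\tcell(h,\sigma)<w_{y_h}.$$
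Definition~\ref{def:graph} expresses $u<w$ by a formula in the letters of $u$ and $w$, of size polynomial in that of $G$. The valuation $w_{y_h}$ does not depend on $\sigma$. In $\tcell(h,\sigma)$, the value of each letter is either constant or that of a literal on $D_h$ under $\sigma$. Substituting these values gives the required formula for $f_h$.

This has two consequences. First, the truth of a DQBF can be decided by guessing such formulas and checking that their substitution into $\theta$ is a tautology. By Fact~\ref{fact:dqbf}, $\NEXP\subseteq\Sigma_2^p$.

Second, let $\eta(\bar x,\bar y)$ be a propositional formula. The DQBF
$$\forall\bar x\,\forall\bar y'\;\exists\bar y(\bar x)\;\big(\eta(\bar x,\bar y')\rightarrow\eta(\bar x,\bar y)\big),$$
in which each variable of $\bar y$ depends only on $\bar x$, is true. If $\bar f$ are Skolem formulas for it, then $\exists\bar y\,\eta$ is equivalent to $\eta(\bar x,\bar f(\bar x))$. So a block of existential quantifiers can be eliminated with a polynomial increase in size. By negation, so can a block of universal ones. On inputs of each length, a language in $\Sigma_2^p$ is defined by a quantified propositional formula of polynomial size with two blocks. Eliminating both gives $\Sigma_2^p\subseteq\mathrm{NC}^1/\mathrm{poly}$, and statement 2 follows.

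Now assume statement 2. For a specification $\mathcal S$ of size $N$, read a string $z$ of length $2^{2N}$ as the truth table of a Boolean function $Z(i,u)$ with two $N$-bit arguments. We take $i$ as a number and $u$ as a valuation over $P$ padded with zeros. Let $Z(0,\cdot)$ give a set of worlds, and let $Z(1,\cdot),\dots,Z(m+|P|,\cdot)$ give the extensions of the nodes of a graph shaped as in Proposition~\ref{prop:nodes}. Let $V(\mathcal S,z)$ say that the induced structure is a model of $\mathcal S$. This is decidable in time polynomial in $|z|$.

If $\mathcal S$ has a grounded model, then $V(\mathcal S,z)$ holds for some $z$, by Proposition~\ref{prop:nodes}. Statement 2 implies the hypothesis of Fact~\ref{fact:ikw}, so we may take $Z$ to be computed by a circuit of polynomial size. Statement 2 also gives formulas of polynomial size for the circuit value problem. Fixing in such a formula the description of our circuit and the argument $i$, we obtain a formula of polynomial size for each $Z(i,\cdot)$. These formulas form a grounded P-graph of polynomial size realising $\mathcal S$. \qed
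\end{proof}

Notice that, once the $\lceil\log_2m\rceil$ fresh letters of Corollary~\ref{cor:letters} are available, graphs of polynomial size exist without any assumption. By Proposition~\ref{prop:small}, polynomially many worlds then suffice, and the formulas of Proposition~\ref{prop:nodes} can simply list them.

\section{Final Considerations}
\label{sec:final}

This work has examined the computational effect of identifying possible worlds with valuations. For arbitrary preorders over a given finite vocabulary, the identification raises the consistency problem for accepted and rejected conditionals from \NP-complete to \NEXP-complete. The whole increase occurs between $m$ and $m-1$ copies of a valuation. When each rejected conditional has its own copy, the rejections can be treated separately. With one copy fewer, two of them can be forced to share a world, and transitivity spreads this sharing to exponentially many worlds.

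The lower bound depends on incomparability between worlds, on negative information and on a closed vocabulary. The problem returns to \NP{} if the preorder is total, if the number of rejected conditionals is logarithmic in the size of the input (Proposition~\ref{prop:small}), or if $\lceil\log_2m\rceil$ unused letters are available (Corollary~\ref{cor:letters}). The last remedy has an epistemological reading. An agent who allows that two situations may differ in a few respects about which she has said nothing keeps the representation by grounded priority graphs, and the consistency of her conditional commitments becomes no harder than propositional satisfiability.

Two questions remain for future work. Our formulas are unrestricted, and we do not know whether the threshold persists for simple antecedents and consequents, such as conjunctions of literals. Also, our reduction determines the complexity of computing the least number of copies exactly, but says little about approximating it. For instance, we do not know whether it is \NEXP-hard to distinguish the specifications having a grounded model from those having no $2$-fold model.

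\end{document}
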